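# A Strongly Polynomial Algorithm for Integer Programs of Fixed Primal Treedepth with One Large Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integer linear programming (ILP) is strongly fixed-parameter tractable when parameterized by the primal treedepth $d$ of the constraint matrix and by its largest coefficient. With unrestricted coefficients it is NP-hard already for constant $d$. Many models lie in between: all their coefficients are small except for one or two numbers, such as a batch size or a "big $M$". We ask how many large coefficients bounded primal treedepth can support. Unless P = NP, the answer is exactly one.

- For fixed $c$ and $d$, ILP is strongly polynomial if every coefficient is a polynomial in one number $M$, with degree and coefficients bounded by $c$. The number of arithmetic operations does not depend on $M$. Binary variables may have arbitrary coefficients.
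- For fixed $c$, the exponent of our algorithm is $2^{2^{O(d)}}$. Under the Exponential Time Hypothesis, an exponent $2^{2^{\Omega(d)}}$ is necessary.
- With two large coefficients, two-stage stochastic ILP with identical blocks of constant size is NP-hard, even if both coefficients are powers of two.
- More generally, let the coefficients be $0,\pm1$ and, up to sign, the values of a fixed finite set of polynomials at an integer point. The transcendence degree of this set determines the complexity. Degree zero is fixed-parameter tractable in $d$. Degree one is strongly polynomial for fixed $d$, but W[1]-hard. Every higher degree is NP-hard for some constant $d$.

## 1 Introduction

We study integer programs
$$\min\{\mathbf w\mathbf x \mid A\mathbf x=\mathbf b,\ \mathbf l\le \mathbf x\le \mathbf u,\ \mathbf x\in\mathbb Z^n\},\tag{ILP}$$
where $A\in\mathbb Z^{m\times n}$, the vectors $\mathbf b,\mathbf w$ are integral, and each bound is an integer or infinite. The *primal graph* of $A$ joins two columns when they have nonzero entries in a common row. Its treedepth is denoted by $\mathrm{td}_P(A)$. Thus $\mathrm{td}_P(A)\le d$ means that the columns can be arranged in a rooted forest, with at most $d$ vertices on any root-leaf path, so that the support of every row lies on one such path. The main examples are multi-stage stochastic matrices. The simplest of them are the *two-stage stochastic* matrices
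$$\begin{pmatrix}B_1&B_2&&\\ \vdots&&\ddots&\\ B_1&&&B_2\end{pmatrix},$$
which have one row of blocks for each *scenario*.

Koutecký, Levin and Onn [18] proved that (ILP) is strongly fixed-parameter tractable (FPT) parameterized by $\mathrm{td}_P(A)$ and $\|A\|_\infty$. They divide the input into three parts. The running time may depend arbitrarily on the *parametric* part. The number of arithmetic operations is polynomial in the *arithmetic* part and independent of the *numeric* part. In their theorem $\mathbf w,\mathbf b,\mathbf l,\mathbf u$ are numeric, while the coefficients are parametric.

The coefficients cannot all be made numeric: feasibility is then strongly NP-hard for constant treedepth [7, 9]. However, those reductions use an unbounded number of different coefficients, whereas the multi-stage stochastic matrices of [18] repeat a few blocks and so contain only a few. This suggests a question which does not seem to have been asked: *how many coefficients can be moved to the numeric input?*

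### 1.1 Our Contributions

Arithmetic operations are addition, subtraction, multiplication, division, comparison and, as in [18], rounding down. An algorithm is *strongly polynomial* if it performs polynomially many of them in terms of $n+m$, on numbers of polynomial length. Solving (ILP) includes detecting infeasibility and unboundedness. The letter $f$ denotes a computable function, not always the same one. For integers $c\ge1$ and $M\ge2$ put
$$\mathcal V_c(M)=\Big\{\sum_{h=0}^c a_hM^h \;\Big|\; a_h\in\mathbb Z,\ |a_h|\le c\Big\}.$$

**Theorem 1.** *Let an instance of (ILP) with $\mathrm{td}_P(A)\le d$ be given together with integers $c\ge1$, $M\ge2$ and $D\ge1$. Suppose that each variable $x_j$ either satisfies $u_j-l_j<D$ or has all its coefficients in $\mathcal V_c(M)$. Then the instance can be solved with*
$$f(c,d)\cdot\big(D(n+m)\big)^{2^{c^2 2^{O(d)}}}$$
*arithmetic operations, on numbers whose length is at most $f(c,d)$ times the input length. In particular, the algorithm is strongly polynomial for fixed $c$, $d$ and $D$.*

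The number $M$ may occur any number of times, in any stage, and on unbounded variables. With $D=2$, each binary variable may in addition have its own large coefficients. The doubly exponential exponent cannot be avoided under the Exponential Time Hypothesis (ETH).

**Theorem 2.** *Feasibility of (ILP) with entries in $\{0,\pm1,\pm M\}$ is W[1]-hard parameterized by $\mathrm{td}_P(A)$, even if $M$ is written in unary. Under ETH, no algorithm decides all such instances with $\mathrm{td}_P(A)\le d$ and length $I$ in time $f(d)\cdot I^{2^{2^{d-12}}}$.*

A second large coefficient makes the problem hard for constant treedepth.

**Theorem 3.** *Feasibility of two-stage stochastic ILP is NP-hard with blocks $B_1\in\mathbb Z^{10\times1}$ and $B_2\in\mathbb Z^{10\times18}$ whose entries lie in $\{0,\pm1,\pm P,\pm Q\}$, where $P,Q$ are written in binary. For larger constant block dimensions, it remains NP-hard when $Q$ is a power of two and $P$ is a power of $Q$.*

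So the degree bound in Theorem 1 is also necessary.

Theorem 1 does allow several large coefficients if they are related, as $M$ and $M^2+1$ are. Our last result identifies the right way to count them. Fix a finite set $\mathcal P\subset\mathbb Z[t_1,\dots,t_k]$. An instance of $\mathrm{ILP}(\mathcal P)$ consists of a point $\mathbf t\in\mathbb Z^k$, written in binary, and an instance of (ILP) with entries in $\{0,\pm1\}\cup\{\pm p(\mathbf t)\mid p\in\mathcal P\}$. Let $\operatorname{trdeg}\mathcal P$ be the largest number of algebraically independent members of $\mathcal P$. Equivalently, it is the rank of their Jacobian matrix.

**Theorem 4.** *For every fixed finite set $\mathcal P$ the following hold.*

1. *If $\operatorname{trdeg}\mathcal P=0$, then $\mathrm{ILP}(\mathcal P)$ is strongly FPT parameterized by $\mathrm{td}_P(A)$.*
2. *If $\operatorname{trdeg}\mathcal P=1$, then $\mathrm{ILP}(\mathcal P)$ is strongly polynomial for every fixed $d=\mathrm{td}_P(A)$, with exponent $2^{2^{O(d)}}$. Both lower bounds of Theorem 2 apply to it.*
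3. *If $\operatorname{trdeg}\mathcal P\ge2$, then feasibility in $\mathrm{ILP}(\mathcal P)$ is NP-hard for two-stage stochastic matrices whose block dimensions depend only on $\mathcal P$.*

Part 1 is the theorem of [18], included for comparison. Table 1 summarizes the results.

| Large coefficients | Complexity for primal treedepth $d$ | Source |
|---|---|---|
| none | strongly FPT | [18] |
| one | strongly polynomial for fixed $d$ | Theorem 1 |
| one | W[1]-hard; exponent $2^{2^{\Omega(d)}}$ under ETH | Theorem 2 |
| two | NP-hard for constant $d$ | Theorem 3 |
| unboundedly many | strongly NP-hard for constant $d$ | [7, 9] |

*Table 1. The effect of the number of large coefficients.*

### 1.2 Interpretation of Results

First, tractability here does not come from short augmenting steps. Already the matrix $(1\ \ {-M})$ has the Graver element $(M,1)$. We prove a different property: there is an optimal solution whose coordinates all belong to an explicit list, and the length of this list does not depend on the size of any number in the input.

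Second, large coefficients separate primal from dual treedepth. With bounded coefficients both give FPT algorithms [18]. With one large coefficient, $n$-fold ILP is NP-hard already for the diagonal block $(1\ 1\ M)$ [5]. Hence Theorem 1 has no dual counterpart unless P = NP.

Third, the dividing line comes from the number of digits a scenario can read. With one large number, the part of a variable which is not determined by linear algebra has boundedly many digits in base $M$. Two large numbers can approximate $\sqrt2$. This gives access to a numeration system with arbitrarily many digits, and a scenario selects a digit through its bounds alone.

### 1.3 Related Work

For small coefficients, Klein and Reuter [15] reduced the parameter dependence in [18] to $2^{a^{2^{O(d)}}}$, where $a=\max\{2,\|A\|_\infty\}$. For $a=M$ this is doubly exponential in the length of $M$.

Cslovjecsek et al. [7] showed that two-stage feasibility stays FPT with large entries in the first-stage columns. This was extended to optimization by Eisenbrand and Rothvoss [10], and to separable convex objectives by Ligthart [21]. Koutecký, Lassota and Ligthart [17] allow a bounded number of arbitrary columns to be appended to an $n$-fold, tree-fold or multi-stage matrix. All these results need small entries in the diagonal blocks, so they are incomparable with Theorem 1. The two kinds of large entries cannot be combined: one arbitrary first-stage column and one coefficient $M$ express the NP-hard problem of simultaneous Diophantine approximation [19].

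The closest algorithm known to us is that of Brand et al. [2] for two-stage *mixed*-integer programs with small coefficients and fractional bounds. That problem is polynomial for fixed parameters and W[1]-hard. Its common denominator plays the role of a single large number.

The contrast between one and two parameters has a precedent for *fixed* formulas of parametric Presburger arithmetic. Bogart et al. [1] show that counting is polynomial with one parameter and can be NP-hard with two, using alternating quantifiers and the continued fractions of Nguyen and Pak [22]. Our programs have no alternation, but have unboundedly many variables.

Several ingredients are borrowed.

- Expanding variables in base $M$ is a device of Chen, Li and Sam [6]; see also Shen [26].
- Lemma 6 is a variant of the bound on circuits in matroids of bounded depth [14]. Lemma 7 is close to the fractionality bounds of [3].
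- Storing many values in the residues of one variable follows [9, 13]. Producing long numbers at small treedepth follows [16].
- Reading digits through Diophantine approximation is related to the use of Ostrowski numeration in [12].

**Organization.** Section 2 proves Theorem 1. Section 3 contains the reductions for Theorems 2 and 3. Section 4 treats polynomial families and proves Theorem 4.

## 2 The Algorithm for One Large Coefficient

### 2.1 Preliminaries

We write $\mathbb N=\{0,1,\dots\}$, and $[i,j]$ for an interval of integers. A *circuit* of $A$ is a nonzero integer kernel vector with inclusion-minimal support and coprime entries. We will replace variables by groups of variables, so we need a refinement of treedepth.

**Definition 5 (Layered matrix).** A matrix is *$(d,k)$-layered* if its columns can be distributed among the nodes of a rooted forest so that:

- each node holds at most $k$ columns;
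- each root-leaf path has at most $d$ nodes;
- the support of each nonzero row is held by the nodes of one root-leaf path.

In particular, $\mathrm{td}_P(A)\le d$ implies that $A$ is $(d,1)$-layered. A suitable forest can be computed in FPT time [23].

**Lemma 6 (Short dependencies).** *In a $(d,k)$-layered matrix, every minimal linearly dependent set of rows has size at most $(k+1)^d$.*

*Proof.* We use induction on $d$. For $d=0$ there are no columns, and the size is $1$.

Let $I$ be a minimal dependent set with $|I|\ge2$. It contains no zero row. Rows from different trees have disjoint supports, so all rows of $I$ belong to one tree. Their linear dependencies form a one-dimensional space, spanned by a vector with support $I$.

Delete the columns held by the root of this tree. The space of dependencies among the rows of $I$ now has dimension at most $k+1$, and it still contains a vector with support $I$. Like every subspace, it has a basis of vectors with inclusion-minimal supports. These supports cover $I$, and by induction each has size at most $(k+1)^{d-1}$. ∎

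For the rest of this subsection, let $d,k\ge1$ and let $A$ be $(d,k)$-layered, with entries in a finite set $\mathcal V\subset\mathbb Z$ containing $0$ and $1$. Put $s=(k+1)^d$. Let $\mathcal D$ be the set of determinants of all $s\times s$ matrices with entries in $\mathcal V$. It is closed under negation, it contains $0$ and $1$, and by padding it contains all such determinants of smaller order. Define
$$\mathcal R=\{\delta'/\delta\mid \delta,\delta'\in\mathcal D,\ \delta>0\},\qquad \Pi=\prod_{\delta\in\mathcal D,\ \delta>0}\delta,\qquad \Gamma=sdk\,\Pi^2+1 .$$
Each $\gamma\in\mathcal R$ satisfies $|\gamma|\le\Pi$ and $\Pi\gamma\in\mathbb Z$. Since $|\mathcal D|\le|\mathcal V|^{s^2}$, the number of operations needed to compute these objects is bounded in terms of $|\mathcal V|$ and $s$.

**Lemma 7 (Elimination).** *Let $J$ be a set of linearly independent columns and let $j\in J$. There is a row vector $\boldsymbol\lambda$ with at most $s$ nonzero entries such that $\boldsymbol\rho=\boldsymbol\lambda A$ has $\rho_j=1$ and $\rho_i=0$ for $i\in J\setminus\{j\}$. All entries of $\boldsymbol\lambda$ and $\boldsymbol\rho$ lie in $\mathcal R$.*

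*Proof.* The submatrix $A_J$ has full column rank, so its rows span the unit vector $\mathbf e_j$. Choose a minimal set $I$ of rows spanning $\mathbf e_j$, and let $\boldsymbol\lambda$ hold the coefficients. The rows of $I$, together with $\mathbf e_j$, form a minimal dependent set in the matrix obtained by appending $\mathbf e_j$ to $A_J$. That matrix is $(d,k)$-layered, so $|I|<s$ by Lemma 6.

Choose $J'\subseteq J$ such that $C=A_{I,J'}$ is square and nonsingular. Since $\boldsymbol\lambda_IC\ne\mathbf 0$, we have $j\in J'$, and $\boldsymbol\lambda_I$ is the row of $C^{-1}$ indexed by $j$. Its entries are cofactors divided by $\det C$. By Cramer's rule, $\rho_i\det C$ is the determinant of $C$ with column $j$ replaced by $A_{I,i}$. Hence all entries lie in $\mathcal R$. ∎

**Lemma 8 (Circuits).** *If $\mathbf g$ is a circuit of $A$ and $g_i\ne0$, then all entries of $\mathbf g/g_i$ lie in $\mathcal R$. Consequently $\|\mathbf g\|_\infty\le\Pi$.*

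*Proof.* The columns in $J=\operatorname{supp}(\mathbf g)\setminus\{i\}$ are independent. For $j\in J$, Lemma 7 gives $0=\boldsymbol\rho\mathbf g=g_j+\rho_ig_i$, which proves the first claim. Hence $\Pi\mathbf g/g_i$ is integral. The entries of $\mathbf g$ are coprime, so $g_i$ divides $\Pi$. This holds for every $i$ in the support. ∎

**Definition 9 (Rigid vector).** A vector $\mathbf x\in\mathbb N^n$ is *rigid for $A$* if no nonzero $\mathbf g\in\mathbb Z^n$ satisfies $A\mathbf g=\mathbf 0$ and $\mathbf x\pm\mathbf g\ge\mathbf 0$.

For a nonempty finite set $\mathcal B\subset\mathbb Z$ define
$$\mathcal Z(\mathcal B)=\Big\{\max\Big(0,\ \Big\lfloor\sum_{i=1}^s\gamma_i\beta_i\Big\rfloor-\Gamma\Big)\ \Big|\ \gamma_i\in\mathcal R,\ \beta_i\in\mathcal B\Big\}.$$
This set has at most $(|\mathcal R||\mathcal B|)^s$ elements, and it contains $0$.

**Lemma 10 (Few short intervals).** *If $\mathbf x$ is rigid for $A$ and all entries of $A\mathbf x$ lie in $\mathcal B$, then every coordinate of $\mathbf x$ lies in $\mathcal Z(\mathcal B)+[0,2\Gamma]$.*

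*Proof.* Let $J=\{j\mid x_j\ge\Pi\}$. Coordinates outside $J$ lie in $[0,2\Gamma]$. By Lemma 8, a circuit supported in $J$ would contradict rigidity, so the columns in $J$ are independent. For $j\in J$, Lemma 7 gives
$$x_j=\boldsymbol\lambda(A\mathbf x)-\sum_{i\notin J}\rho_ix_i .$$
A row of $A$ has at most $dk$ nonzero entries, so $\boldsymbol\rho$ has at most $sdk$. The last sum therefore has absolute value at most $sdk\,\Pi^2$. Thus $x_j$ is within distance $\Gamma$ of $\lfloor\boldsymbol\lambda(A\mathbf x)\rfloor$. The claim follows because $x_j\ge0$. ∎

### 2.2 The Algorithm

With one large coefficient, the intervals in Lemma 10 have length polynomial in $M$, which is too long to enumerate. We write the position inside an interval in base $M$ and apply the lemma a second time, to the digits.

*Proof of Theorem 1.* Throughout the proof, $f$ abbreviates $f(c,d)$.

**Step 1: Standard form.** Call $x_j$ *narrow* if $u_j-l_j<D$, and *wide* otherwise. Replace each wide variable by nonnegative variables:

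- if it has one finite bound, use $l_j+x'$ or $u_j-x'$;
- if it has none, use $x'-x''$;
- if it has two, use $l_j+x'$ and add the equation $x'+x''=u_j-l_j$.

Place the new variables at the node of $x_j$. We obtain an equivalent program with constraints
$$A\mathbf x+A^\circ\mathbf x^\circ=\mathbf b,\qquad \mathbf x\ge\mathbf 0,\qquad \mathbf l^\circ\le\mathbf x^\circ\le\mathbf u^\circ,$$
where $\mathbf x^\circ$ holds the narrow variables. From now on $A$ denotes the matrix of the wide part. Its entries lie in $\mathcal V=\mathcal V_c(M)$, and $(A\ A^\circ)$ is $(d,2)$-layered.

Each row contains at most $d$ narrow variables. So we can compute a set $\mathcal B\ni0$, of size at most $(n+m)D^d+1$, which contains every possible value of every entry of $\mathbf b-A^\circ\mathbf x^\circ$.

Suppose that an optimal solution exists. Fix its narrow part, and take the lexicographically smallest optimal wide part $\mathbf x$. Then $\mathbf x$ is rigid for $A$. Indeed, if both $\mathbf x\pm\mathbf g$ are feasible, then both are optimal, and for $\mathbf g\ne\mathbf 0$ one of them is lexicographically smaller. Moreover, all entries of $A\mathbf x$ lie in $\mathcal B$. Steps 2–4 compute, from $c,d,M$ and $\mathcal B$ alone, a list containing every coordinate of $\mathbf x$.

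**Step 2: Reducing to boundedly many digits.** Use Section 2.1 with $k=2$, so that $s=3^d$. We have $|\mathcal V|\le\nu:=(2c+1)^{c+1}$. Each element of $\mathcal V$ has absolute value at most $c(c+1)M^c\le M^{3c}$. Each element of $\mathcal D$ therefore has absolute value at most $s!\,M^{3cs}\le M^{4cs^2}$. Consequently
$$\Pi\le M^{4cs^2\nu^{s^2}}\qquad\text{and}\qquad 2\Gamma<M^e,\quad\text{where } e:=9cs^2\nu^{s^2}.$$
The number $e$ does not depend on $M$.

Put $\mathcal Z=\mathcal Z(\mathcal B)$, so $|\mathcal Z|\le f|\mathcal B|^s$. By Lemma 10 we can write $\mathbf x=\mathbf z+\mathbf y$, with $z_j\in\mathcal Z$ and $0\le y_j<M^e$ for all $j$. Each row of $A$ has at most $2d$ nonzero entries. Hence all entries of $A\mathbf y$ lie in
$$\mathcal B'=\Big\{\beta-\sum_{i=1}^{2d}v_i\zeta_i\ \Big|\ \beta\in\mathcal B,\ v_i\in\mathcal V,\ \zeta_i\in\mathcal Z\Big\},\qquad |\mathcal B'|\le f|\mathcal B|^{1+2ds}.$$

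**Step 3: Removing $M$ from the matrix.** Write $A_{ij}=\sum_{h=0}^ca_{ijh}M^h$ with $|a_{ijh}|\le c$. Take all $a_{ijh}=0$ when $A_{ij}=0$, and put $a_{ijh}=0$ for $h\notin[0,c]$. Define a matrix $\hat A$ with rows $(i,r)$ for $0\le r<e+c$ and columns $(j,h)$ for $0\le h<e$, by
$$\hat A_{(i,r),(j,h)}=a_{i,j,r-h}.$$
It is $(d,2e)$-layered, and its entries lie in $[-c,c]$. For a vector $\hat{\mathbf v}$ indexed by its columns, put $\Phi(\hat{\mathbf v})_j=\sum_h\hat v_{jh}M^h$. Multiplying out gives
$$\big(A\,\Phi(\hat{\mathbf v})\big)_i=\sum_r(\hat A\hat{\mathbf v})_{ir}M^r.\tag{1}$$

Let $\hat{\mathbf y}$ be the vector of base-$M$ digits of $\mathbf y$, and let $\boldsymbol\sigma=\hat A\hat{\mathbf y}$. Then $|\sigma_{ir}|\le H(M-1)$, where $H=2dc(c+1)$. Fix a row $i$, put $\beta=(A\mathbf y)_i\in\mathcal B'$, and define the carries
$$\gamma_r=\Big\lfloor M^{-r}\sum_{h<r}\sigma_{ih}M^h\Big\rfloor .$$
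They satisfy $|\gamma_r|\le H$. By (1), we have $\lfloor\beta/M^r\rfloor=\gamma_r+\sum_{h\ge r}\sigma_{ih}M^{h-r}$. Subtracting $M$ times the same identity for $r+1$ gives
$$\sigma_{ir}=\lfloor\beta/M^r\rfloor-M\lfloor\beta/M^{r+1}\rfloor-\gamma_r+M\gamma_{r+1}.$$
Let $\hat{\mathcal B}$ be the set of values of the right-hand side, as $\beta$ ranges over $\mathcal B'$, the index $r$ over $[0,e+c-1]$, and the two carries over $[-H,H]$. Then $\hat{\mathcal B}$ contains every entry of $\boldsymbol\sigma$, and $|\hat{\mathcal B}|\le f|\mathcal B'|$.

**Step 4: Listing the digits.** Among all nonnegative integer vectors $\hat{\mathbf v}$ with
$$\hat A\hat{\mathbf v}=\boldsymbol\sigma\qquad\text{and}\qquad\Phi(\hat{\mathbf v})=\mathbf y,\tag{2}$$
take the lexicographically smallest. It exists because $\hat{\mathbf y}$ satisfies (2). Its entries need not be smaller than $M$.

We claim that $\hat{\mathbf v}$ is rigid for $\hat A$. Let $\hat{\mathbf g}$ be an integer vector with $\hat A\hat{\mathbf g}=\mathbf 0$ and $\hat{\mathbf v}\pm\hat{\mathbf g}\ge\mathbf 0$. Put $\mathbf g=\Phi(\hat{\mathbf g})$. Then $A\mathbf g=\mathbf 0$ by (1), and
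$$\mathbf x\pm\mathbf g=\mathbf z+\Phi(\hat{\mathbf v}\pm\hat{\mathbf g})\ge\mathbf 0 .$$
Rigidity of $\mathbf x$ gives $\mathbf g=\mathbf 0$. So both vectors $\hat{\mathbf v}\pm\hat{\mathbf g}$ satisfy (2), and the choice of $\hat{\mathbf v}$ forces $\hat{\mathbf g}=\mathbf 0$.

Now apply Lemma 10 to $\hat A$, with the set of entries $[-c,c]$ and with $\hat s=(2e+1)^d$ in place of $s$. This time the interval length depends only on $c$ and $d$. We obtain a list $\mathcal Y$ of size at most $f|\hat{\mathcal B}|^{\hat s}$ which contains every coordinate of $\hat{\mathbf v}$. Hence every coordinate of $\mathbf x$ belongs to
$$\mathcal X=\Big\{\zeta+\sum_{h<e}v_hM^h\ \Big|\ \zeta\in\mathcal Z,\ v_h\in\mathcal Y\Big\}.$$
We have $|\mathcal X|\le f|\mathcal B|^E$, where $E=s+e\hat s(1+2ds)$. Since $\log e=O(c^29^d)$, this gives $E\le2^{c^22^{O(d)}}$. All the lists are produced directly from their definitions, with repetitions allowed, using $f|\mathcal B|^E$ operations.

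**Step 5: Optimizing over the lists.** Restrict each wide variable to $\mathcal X$, and each narrow variable to its own domain. The restricted program is solved by the usual dynamic program [11]. Check zero rows directly, and attach every other row to the deepest node meeting its support. Process the nodes from the leaves upwards. For each node and each assignment to its proper ancestors, minimize over the assignments to the node which satisfy its attached rows. The quantity minimized is the node's own cost plus the values already computed for its children. This takes $f\cdot(n+m)\max(|\mathcal X|,D)^{2d}$ operations.

If an optimum exists, this procedure finds one. Running it with $\mathbf w=\mathbf 0$ therefore decides feasibility.

It remains to detect unboundedness. A feasible instance is unbounded if and only if $A$ has a nonnegative kernel vector of negative cost. In that case it has a nonnegative circuit $\mathbf g$ of negative cost, because circuits generate the extreme rays of this cone. For $g_i>0$, Lemma 8 shows that $\Pi\mathbf g/g_i$ has all its entries in $\Pi\mathcal R\cap\mathbb N$. So one more run of the dynamic program, on $A\mathbf g=\mathbf 0$ with this list of size at most $f$, decides the question.

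Every list element is given by a formula of size at most $f$ in the input data, after the shifts of Step 1. The dynamic program only forms and compares linear expressions in these elements. This proves the bound on the lengths of the numbers. ∎

## 3 Hardness

### 3.1 Preliminaries

Both reductions use a large coefficient to compare a variable with a threshold.

**Lemma 11 (Threshold).** *Let $r,\vartheta,M$ be integers with $0\le r<M$ and $0\le\vartheta\le M$. The constraints*
$$r-M\beta-\sigma=0,\qquad\beta\in\{0,1\},\qquad\vartheta-M\le\sigma\le\vartheta-1$$
*have exactly one solution $(\beta,\sigma)$. It has $\beta=1$ if and only if $r\ge\vartheta$.*

*Proof.* The choice $\beta=0$ is feasible exactly when $r<\vartheta$, and the choice $\beta=1$ exactly when $r\ge\vartheta$. ∎

### 3.2 One Large Coefficient is W[1]-hard

Deciding whether an $N$-vertex graph has a clique of size $k$ is W[1]-hard. Under ETH it cannot be done in time $f(k)N^{o(k)}$ [4, 8]. We store the $k$ vertices of a clique in the residues of a single variable, using treedepth only $\log_2\log_2k+O(1)$.

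*Proof of Theorem 2.* Let the graph have vertex set $[0,N-1]$, and assume $k>64$. Let $h$ be the smallest integer with $2^{2^h-2}\ge k$, and put $L=2^h-1$.

**Moduli.** Choose $k$ distinct polynomials $F_1,\dots,F_k$ of the form
$$2X^L+\sum_{r=1}^{L-1}2\varepsilon_rX^r+1,\qquad\varepsilon_r\in\{0,1\}.$$
Their reversals satisfy Eisenstein's criterion at $2$, so they are irreducible over $\mathbb Q$. They have the same leading coefficient, so they are pairwise coprime. Let $R\ge1$ be the absolute value of the product of their pairwise resultants. It depends only on $k$. For every integer $M$ and all $i\ne j$, the number $\gcd(F_i(M),F_j(M))$ divides $R$. Take any $M\ge RN$.

**Reading a vertex.** There is one free variable $x$. For an index $i$ and a vertex $\alpha$, an *$(i,\alpha)$-gadget* has new free variables $y,y',z_1,\dots,z_L$ and a new variable $\rho\in[0,RN-1]$. With $\varepsilon_r$ taken from $F_i$, its equations are
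$$y'=y,\qquad z_L=y+y',\qquad z_r=Mz_{r+1}+\varepsilon_r(y+y')\ \ (1\le r<L),\qquad x=Mz_1+y+\rho .$$
They express $x=F_i(M)y+\rho$. Since $F_i(M)>RN$, they are solvable exactly when $x\bmod F_i(M)<RN$, and then $\rho$ equals this residue.

Apply Lemma 11 to $\rho$ with the thresholds $R\alpha$ and $R(\alpha+1)$. The difference of the two resulting bits is $1$ if $\lfloor\rho/R\rfloor=\alpha$, and $0$ otherwise.

**Scenarios.** For all $i<j$ and every ordered pair $(\alpha,\alpha')$ of equal or nonadjacent vertices, introduce a new $(i,\alpha)$-gadget and a new $(j,\alpha')$-gadget. Using a slack variable, require that their two differences sum to at most $1$.

Every index occurs in some scenario. So in a feasible solution the numbers $\lfloor(x\bmod F_i(M))/R\rfloor$ are vertices, and they form a clique. Conversely, let $\alpha_1,\dots,\alpha_k$ be a clique. The congruences $x\equiv R\alpha_i\pmod{F_i(M)}$ are pairwise compatible, because the greatest common divisor of any two moduli divides $R$. Hence they have a common solution, which extends to a feasible point.

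**Treedepth.** Put $x$ at the root. Below it, for each scenario, put a path consisting of the four bits and the slack variable. Below this path, for each of the two gadgets, put the path $\rho,y,y'$. The two variables $\sigma$ from Lemma 11 become leaves below it. The remaining variables $z_1,\dots,z_L$ induce a path on $2^h-1$ vertices in the primal graph, and such a path has treedepth $h$. Thus $\mathrm{td}_P(A)\le d:=h+9$.

For $M=RN$ the instance has length $f(k)N^{O(1)}$, even in unary. This proves W[1]-hardness. By the choice of $h$, we have $k>2^{2^{h-1}-2}\ge2^{2^{h-2}}$. Therefore $2^{2^{d-12}}=2^{2^{h-3}}\le\sqrt k$. An algorithm as in the theorem would find cliques in time $f(k)N^{O(\sqrt k)}$, contradicting ETH. ∎

### 3.3 Two Large Coefficients are NP-hard

We need two elementary facts about $\sqrt2$. First, for all integers $q\ge1$ and $p$,
$$|q\sqrt2-p|>\frac1{4q}.\tag{3}$$
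Otherwise $1\le|2q^2-p^2|\le\frac1{4q}\big(2\sqrt2q+\frac1{4q}\big)<1$.

Second, write $(1+\sqrt2)^i=\kappa_i+\pi_i\sqrt2$ with integers $\kappa_i,\pi_i$. For $i\ge1$ we have
$$\pi_i\le\kappa_i\le2\pi_i,\qquad \pi_{i+1}=\kappa_i+\pi_i=2\pi_i+\pi_{i-1},\qquad|\pi_i\sqrt2-\kappa_i|=(1+\sqrt2)^{-i}<1/\pi_i .$$
Put $q_j=\pi_{7j}$ and $p_j=\kappa_{7j}$ for $j\ge1$. Then $q_{j+1}\ge128q_j$, and $q_j$ has $O(j)$ bits.

We reduce from Positive 1-in-3-SAT, which is NP-complete [24]. Its input is a family of triples of Boolean variables $\xi_1,\dots,\xi_N$. The question is whether some assignment makes exactly one variable in each triple true.

**Lemma 12 (Two coefficients encode satisfiability).** *Let a Positive 1-in-3-SAT instance with $N$ variables be given, together with integers $P$ and $Q>0$ such that*
$$|P/Q-\sqrt2|\le\frac1{200q_N^2}.\tag{4}$$
*In polynomial time one can construct an equivalent two-stage stochastic feasibility instance with $B_1\in\mathbb Z^{10\times1}$, $B_2\in\mathbb Z^{10\times18}$ and entries in $\{0,\pm1,P,-Q\}$. The coefficients $P$ and $-Q$ occur only on second-stage variables whose bounds lie in $[0,4q_N]$.*

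*Proof.* By (3) and (4) we have $Q^2>50q_N^2$, so $Q>2q_N$.

There is one free first-stage variable $x$. A *$j$-gadget* has variables $y\in[0,2q_j]$, $v,v'\in[0,4q_N]$ and $\tau$, with $|\tau|\le\lfloor Q/(32q_j)\rfloor$. Its equations are
$$x-y-v=0,\qquad Pv-Qv'-\tau=0.\tag{5}$$
It also contains the constraints of Lemma 11, with $Q$ in place of $M$. These define a bit $\beta$ which is $1$ exactly when $y\ge q_j$. Altogether the gadget has six variables and three rows, and only its bounds depend on $j$.

For each triple, create a scenario with one gadget for each of its three variables, and a row stating that the three bits sum to $1$. This gives the stated block dimensions.

Suppose that $\xi_1,\dots,\xi_N\in\{0,1\}$ is a satisfying assignment. Put $x=\sum_i\xi_iq_i$, and in each $j$-gadget put
$$y=\sum_{i\le j}\xi_iq_i,\qquad v=\sum_{i>j}\xi_iq_i,\qquad v'=\sum_{i>j}\xi_ip_i .$$
These values respect the bounds. Since $v\le2q_N$,
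$$\Big|\frac PQv-v'\Big|\le\sum_{i>j}\frac1{q_i}+\frac{2q_N}{200q_N^2}\le\frac1{64q_j}+\frac1{100q_j}\le\frac1{32q_j}.$$
So (5) can be satisfied. Also $y\ge q_j$ exactly when $\xi_j=1$. Hence $\beta=\xi_j$, and the program is feasible.

Conversely, consider a feasible solution and two $j$-gadgets in it. Let $q\le2q_j$ be the absolute difference between their values of $y$. Subtracting their equations (5) gives an integer $p$ with $|qP/Q-p|\le1/(16q_j)$. By (4),
$$|q\sqrt2-p|\le\frac1{16q_j}+\frac1{100q_j}<\frac1{8q_j}.$$
If $q\ge1$, this contradicts (3). So all $j$-gadgets have the same value of $y$, and hence the same bit. These bits form a satisfying assignment. ∎

*Proof of Theorem 3.* The integers $P=p_{N+1}$ and $Q=q_{N+1}$ satisfy (4), since $|P/Q-\sqrt2|<1/Q^2$. Lemma 12 gives the first statement.

For the second statement, we simulate these two coefficients using powers of two. Put $r=7(N+1)+1$, so that $Q=\pi_{r-1}$ and $P=\pi_r-\pi_{r-1}$. The recurrence for $\pi_i$ gives, by induction,
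$$X^r\equiv\pi_rX+\pi_{r-1}\pmod{X^2-2X-1}.$$
Let $U=4q_N\pi_r$, and let $M$ be the smallest power of two with $M\ge U+4$. For each variable $v\in[0,4q_N]$ that is multiplied by $P$ or $Q$, introduce a free variable $z$, variables $v_0,v_1\in[0,U]$, and the equation
$$M^rv=(M^2-2M-1)z+Mv_1+v_0 .$$
This equation has a solution with $v_1=\pi_rv$ and $v_0=\pi_{r-1}v$. There is no other solution, because $(M+1)U<M^2-2M-1$ and $U<M$.

We may therefore replace $Qv$ by $v_0$ and $Pv$ by $v_1-v_0$. The product $(M^2-2M-1)z$ is expressed with a constant number of auxiliary variables and the coefficients $\pm1,\pm M$. All scenarios still have the same blocks, of constant size. Up to sign, the only large entries are $M$ and $M^r$, and they have $O(N^2)$ bits. ∎

## 4 Polynomial Families of Coefficients

Part 1 of Theorem 4 holds by [18], since all members of $\mathcal P$ are then constants. For the other two parts we connect the transcendence degree with the preceding sections.

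### 4.1 Transcendence Degree One

We use the following classical form of Lüroth's theorem.

**Proposition 13 ([25, Theorems 3 and 4]).** *Let $K$ be a field with $\mathbb Q\subset K\subseteq\mathbb Q(t_1,\dots,t_k)$. If $K$ has transcendence degree one over $\mathbb Q$ and contains a nonconstant polynomial, then $K=\mathbb Q(g)$ for some polynomial $g\in\mathbb Q[t_1,\dots,t_k]$.*

*Proof of Theorem 4, part 2.* Apply Proposition 13 to $K=\mathbb Q(\mathcal P)$, and scale $g$ to have integer coefficients. Write $p\in\mathcal P$ as $F(g)/G(g)$ with coprime $F,G\in\mathbb Q[X]$. A Bézout identity for $F$ and $G$ shows that $1/G(g)$ is a polynomial, so $G$ is constant. Hence there is a fixed positive integer $\omega$ such that $\omega p\in\mathbb Z[g]$ for all $p\in\mathcal P$.

Multiply all equations of the instance by $\omega$, and put $M=\max\{2,|g(\mathbf t)|\}$. All entries now lie in $\mathcal V_c(M)$ for a constant $c$ depending only on $\mathcal P$. (If $|g(\mathbf t)|\le1$, the entries are themselves bounded by such a constant.) Theorem 1 with $D=1$ gives the algorithm.

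For the lower bounds, recall that the reduction in Section 3.2 works for every $M\ge RN$. Choose a nonconstant $p\in\mathcal P$ and an integer vector $\boldsymbol\alpha$ at which the leading form of $p$ does not vanish. For a sufficiently large fixed integer $C$, the point $\mathbf t=CRN\boldsymbol\alpha$ satisfies $RN\le|p(\mathbf t)|\le(RN)^{O(1)}$. Use $M=|p(\mathbf t)|$ in the reduction. ∎

### 4.2 Transcendence Degree at Least Two

Two algebraically independent polynomials need not take prescribed values, and their own ratio need not come near $\sqrt2$. But Lemma 12 only needs an approximation, and we may first form polynomial expressions in them.

**Lemma 14 (Independence gives approximations).** *Let $p,q\in\mathbb Z[t_1,\dots,t_k]$ be fixed and algebraically independent. There are $F,G\in\mathbb Z[p,q]$ with the following property. Given $\ell\in\mathbb N$, one can compute in time polynomial in $\ell$ a point $\mathbf t\in\mathbb Z^k$ with $G(\mathbf t)>0$ and $|F(\mathbf t)/G(\mathbf t)-\sqrt2|\le2^{-\ell}$.*

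*Proof.* Put $h=\deg p+\deg q$. Let $W$ be the rational span of the products $p^iq^j$ with $0\le i,j\le h$. By algebraic independence, $\dim W=(h+1)^2$. On the other hand, all members of $W$ have degree at most $h^2$ in $\mathbf t$.

Let $W_\delta$ be the subspace of members of degree at most $\delta$, with $W_{-1}=0$. Since $(h+1)^2>h^2+1$, some quotient $W_\delta/W_{\delta-1}$ has dimension at least two. So there are $F_0,G\in W$ of the same degree $\delta$ whose leading forms $F_0^*,G^*$ are linearly independent.

After changing the sign of $G$ if necessary, $G^*$ is positive on some open ball. The ratio $F_0^*/G^*$ is not constant on this ball. Choose rational points $\boldsymbol\alpha_0,\boldsymbol\alpha_1$ in the ball at which the ratio takes different values $\rho_0,\rho_1$. By homogeneity, we may multiply both points by a positive integer and assume that they are integral. Put
$$F=G+\frac{F_0-\rho_0G}{\rho_1-\rho_0},$$
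and multiply $F$ and $G$ by a common positive integer so that both lie in $\mathbb Z[p,q]$.

For real $0\le\sigma\le1$, let $\boldsymbol\alpha(\sigma)=(1-\sigma)\boldsymbol\alpha_0+\sigma\boldsymbol\alpha_1$ and
$$\varphi(\sigma)=\frac{F^*(\boldsymbol\alpha(\sigma))}{G^*(\boldsymbol\alpha(\sigma))}.$$
The denominator is bounded below by a positive constant, so $\varphi$ is Lipschitz. Also $\varphi(0)=1$ and $\varphi(1)=2$. Thus $\mu$ steps of bisection find $\sigma\in2^{-\mu}\mathbb Z$ with $|\varphi(\sigma)-\sqrt2|=O(2^{-\mu})$.

The point $\mathbf t=2^\mu\boldsymbol\alpha(\sigma)$ is integral, and
$$F(\mathbf t)=2^{\mu\delta}\big(F^*(\boldsymbol\alpha(\sigma))+O(2^{-\mu})\big),\qquad G(\mathbf t)=2^{\mu\delta}\big(G^*(\boldsymbol\alpha(\sigma))+O(2^{-\mu})\big).$$
All implied constants depend only on $p$ and $q$. So $\mu=\ell+O(1)$ suffices. ∎

*Proof of Theorem 4, part 3.* Choose algebraically independent $p,q\in\mathcal P$. Given a Positive 1-in-3-SAT instance, use Lemma 14 with $\ell=O(N)$ to find $\mathbf t$ such that $P=F(\mathbf t)$ and $Q=G(\mathbf t)$ satisfy (4). Apply Lemma 12.

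It remains to remove the coefficients $P$ and $Q$. For each variable $v$ multiplied by one of them, put $v_{00}=v$. Introduce free variables $v_{ij}$ and equations
$$v_{i+1,0}=p(\mathbf t)\,v_{i0},\qquad v_{i,j+1}=q(\mathbf t)\,v_{ij},$$
for indices up to the fixed degrees of $F$ and $G$ in $p$ and $q$. Then $Pv$ and $Qv$ are fixed integer combinations of the $v_{ij}$. By adding copies of variables, we can write these combinations with coefficients $\pm1$.

All new variables belong to the second stage, and the same substitution is made in every scenario. The result is an equivalent two-stage stochastic instance of $\mathrm{ILP}(\mathcal P)$ whose block dimensions depend only on $\mathcal P$. ∎

## 5 Outlook

Three questions remain open. First, what happens for families of coefficients which are not parametrized by polynomials? Dimension alone is not the answer, since the hard pairs in the proof of Theorem 3 lie on the conics $P^2-2Q^2=\pm1$. We do not know the complexity of the family $(2^i,3^i)$. Second, is the setting of Theorem 1 polynomial for separable convex objectives? Their optima need not be rigid, so the lists no longer apply. Third, we have determined the exponent only in the form $2^{2^{\Theta(d)}}$. Its precise dependence on the block dimensions is open even for two stages.

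## References

1. T. Bogart, J. Goodrick, D. Nguyen, K. Woods. Parametric Presburger arithmetic: complexity of counting and quantifier elimination. arXiv:1802.00974.
2. C. Brand, M. Koutecký, A. Lassota, S. Ordyniak. Separable convex mixed-integer optimization: improved algorithms and lower bounds. ESA 2024.
3. C. Brand, M. Koutecký, S. Ordyniak. Parameterized algorithms for MILPs with small treedepth. AAAI 2021.
4. J. Chen, X. Huang, I. A. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.* 72, 2006.
5. L. Chen, H. Chen, G. Zhang. Block-structured integer programming: can we parameterize without the largest coefficient? *Discrete Optim.* 46, 2022.
6. S. Chen, N. Li, S. V. Sam. Generalized Ehrhart polynomials. *Trans. Amer. Math. Soc.* 364, 2012.
7. J. Cslovjecsek, M. Koutecký, A. Lassota, M. Pilipczuk, A. Polak. Parameterized algorithms for block-structured integer programs with large entries. *TheoretiCS*, 2025. arXiv:2311.01890.
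8. M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.
9. P. Dvořák, E. Eiben, R. Ganian, D. Knop, S. Ordyniak. The complexity landscape of decompositional parameters for ILP: programs with few global variables and constraints. *Artif. Intell.* 300, 2021.
10. F. Eisenbrand, T. Rothvoss. A parameterized linear formulation of the integer hull. SODA 2026. arXiv:2501.02347.
11. E. C. Freuder. Complexity of $k$-tree structured constraint satisfaction problems. AAAI 1990.
12. P. Hieronymi, D. Nguyen, I. Pak. Presburger arithmetic with algebraic scalar multiplications. *Log. Methods Comput. Sci.* 17, 2021.
13. K. Jansen, K.-M. Klein, A. Lassota. The double exponential runtime is tight for 2-stage stochastic ILPs. *Math. Program.* 197, 2023.
14. F. Kardoš, D. Král', A. Liebenau, L. Mach. First order convergence of matroids. *European J. Combin.* 59, 2017.
15. K.-M. Klein, J. Reuter. Collapsing the tower: on the complexity of multistage stochastic IPs. SODA 2022.
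16. D. Knop, M. Pilipczuk, M. Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. *ACM Trans. Comput. Theory* 12, 2020.
17. M. Koutecký, A. Lassota, K. Ligthart. 4-block integer programming is in FPT. arXiv:2609.26746.
18. M. Koutecký, A. Levin, S. Onn. A parameterized strongly polynomial algorithm for block structured integer programs. ICALP 2018. arXiv:1802.05859.
19. J. C. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. *SIAM J. Comput.* 14, 1985.
20. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986. (General reference for the polyhedral facts used.)
21. K. Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330.
22. D. Nguyen, I. Pak. Short Presburger arithmetic is hard. FOCS 2017. arXiv:1708.08179.
23. F. Reidl, P. Rossmanith, F. Sánchez Villaamil, S. Sikdar. A faster parameterized algorithm for treedepth. ICALP 2014.
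24. T. J. Schaefer. The complexity of satisfiability problems. STOC 1978.
25. A. Schinzel. *Polynomials with Special Regard to Reducibility*. Cambridge University Press, 2000.
26. B. Shen. Parametrizing an integer linear program by an integer. arXiv:1510.01343.
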